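# The Price of Macros in the Planning Class 3S

Claude

*Autonomous unpublished manuscript*

## Abstract

Every solvable planning problem in the class 3S has a plan with a polynomial-size description in terms of macros. We ask how long such a succinct plan may have to be when a short plan exists, and we give three results. First, for every constant $c$ there are 3S problems on $n$ variables that have a plan of length $n^{O(\log n)}$, although every macro plan of size at most $n^c$ has length $2^{\Omega(n/\log n)}$. This needs no complexity assumption. Second, the exponent is optimal up to a factor $O((\log\log n)^2)$: every 3S problem with a plan of quasi-polynomial length has a macro plan of size $O(n^5)$ and length $2^{O(n(\log\log n)^2/\log n)}$. Third, bounded plan existence for 3S is PSPACE-complete when the bound is written in binary, and for every fixed $0<\varepsilon<1/2$ it is PSPACE-hard to distinguish optimal length at most $2^{n^\varepsilon}$ from optimal length at least $2^{n^{1-\varepsilon}}$.

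## 1. Introduction

A plan has to be stored and it has to be executed. If the plan is a list of operators, one number measures both costs. Macros separate them. A hierarchy of macros has a *size*, the space needed to write it down, and a *length*, the number of operators that it expands to.

The class 3S (Jonsson & Bäckström, 1998) shows how far apart the two can be. Its problems have binary variables and acyclic causal graphs, and their shortest plans can be exponentially long. Nevertheless, Giménez and Jonsson (2008) gave a polynomial-time algorithm that produces a macro plan of size $O(n^2)$ for any solvable 3S problem on $n$ variables. The length of this plan is at most $(3^n-1)/2$, and they showed that the bound can be reached on a problem that has a plan of length $n$.

In that example the algorithm is to blame, since the short plan is itself succinct. In this paper we ask whether the representation can be to blame. If computation is free, can we always find a plan that is both succinct and reasonably short?

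Our first result is that we cannot. For every size bound $S$ with $n\le S\le 2^{n/60}$, we construct a 3S problem that has a plan of length $n^{O(\log S)}$, while all its macro plans of size at most $S$ have length $2^{\Omega(n/\log S)}$ (Theorem 5.2). Thus insisting on polynomial size can turn a quasi-polynomial plan into an almost exponential one.

The logarithm in the exponent is not an artifact of the construction. We prove that a 3S problem with a plan of length at most $L$, where $L\ge n$, has a macro plan of size $O(n^5)$ and length $2^{O(n(\log\log L)^2/\log n)}$ (Theorem 6.6). For problems with quasi-polynomial plans, the two exponents agree up to a factor $O((\log\log n)^2)$.

The construction also determines the complexity of optimal planning in 3S. Plan existence for the class is polynomial, but we show that approximating the optimal length within a factor $2^{n^{1-\varepsilon}}$ is PSPACE-hard for every fixed $\varepsilon>0$ (Theorem 5.3). Unless the polynomial hierarchy collapses, plans within this factor of optimal cannot always be described by polynomial-size circuits either (Theorem 5.4). All our lower bounds use symmetrically reversible variables only.

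### 1.1 Related Work

Jonsson and Bäckström (1998) proved that bounded plan existence for 3S is NP-hard. To our knowledge, hardness for a larger complexity class has not been shown. Jonsson, Jonsson, and Lööw (2013, 2014) proved that plan existence is PSPACE-complete for acyclic causal graphs, and like them we start from quantified formulas. They also showed that plan existence is easy, and bounded plan existence hard, if in addition the domain transition graphs are strongly connected. That condition lets the two directions of a change have different pre-conditions, so it does not place a problem in 3S.

Jonsson (2009) computed optimal macro plans in polynomial time for several classes. One consists of the inverted tree reducible problems whose pre-conditions and goal specify all ancestors. Our Lemma 6.2 uses the idea behind that result, and Theorem 5.2 shows that the result cannot be extended to 3S.

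Liberatore (2005) and Bäckström and Jonsson (2012) studied compact plan representations in general. The latter showed, under complexity assumptions, that STRIPS problems need not have any plan with a compact and efficiently accessible representation. They also showed by counting that most optimal plans of a problem can be incompressible, which leaves open whether some optimal plan is compressible. Bäckström, Jonsson, and Jonsson (2014) proved that hierarchies of automata are more expressive than macros. Our setting differs in that a succinct macro plan is guaranteed to exist, and the issue is its length.

## 2. Notation

A planning problem is a tuple $P=\langle V,init,goal,A\rangle$. Here $V$ is a set of $n$ variables with domain $\{0,1\}$, $init$ is a state, $goal$ is a partial state, and each operator in $A$ has a pre-condition and a post-condition. The causal graph has an edge from $u$ to $v\ne u$ if an operator that changes $v$ mentions $u$. All our causal graphs are acyclic, so each operator changes one variable. We fix a topological order of $V$ and speak of *earlier* and *later* variables. We assume that $init$ is identically 0, and that an operator setting $v$ to $c$ has $v=1-c$ as a pre-condition. The length of a shortest valid plan is $opt(P)$. Logarithms are to base 2.

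Suppose that a sequence of operators visits the states $s_0,s_1,\ldots$. *Step* $t$ leads from $s_t$ to $s_{t+1}$. The *segment* $I=[t,t']$ consists of the states $s_t,\ldots,s_{t'}$ and the steps between them. Its length is $|I|=t'-t$.

A *macro* is a sequence whose entries are operators or other macros, with no circular definitions. A *macro plan* is a system of macros with a distinguished top macro that expands to a valid plan. Its *size* is the total number of entries in its macros, and its *length* is the length of the expansion.

## 3. The Class 3S

A variable $v$ is *static* if no operator sets it to 1, or if $goal(v)=0$ and no operator sets it to 0. It is *symmetrically reversible* if each operator that changes $v$ has a reverse operator with the same pre-conditions on the other variables.

For $c\in\{0,1\}$, let $Q_c^v$ be the set of variables other than $v$ that are changed by an operator requiring $v=c$. Let $V_c^v$ be the set of variables weakly connected to $Q_c^v$ once the edges from $v$ to $Q_c^v-Q_{1-c}^v$ are removed from the causal graph. Then $v$ is *splitting* if $V_0^v\cap V_1^v=\emptyset$.

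**Definition 3.1.** *A problem is in 3S if its causal graph is acyclic and every variable is static, symmetrically reversible or splitting.*

We need only one fact about the variables that are not symmetrically reversible.

**Lemma 3.2.** *In a shortest plan, no static variable changes and no splitting variable changes more than twice.*

The first part is immediate. The second is Lemma 3.6 of Giménez and Jonsson (2008), whose proof removes surplus changes by reordering and deleting operators, and hence shortens the plan.

## 4. Planning Problems From Quantified Formulas

Consider a formula
$$\Phi=\forall x_1\exists y_1\cdots\forall x_m\exists y_m\;\varphi,$$
where $\varphi$ is a set of non-empty clauses. We call the variables of $\Phi$ *bits*, and we call $\{x_i,y_i\}$ *round* $i$. We write literals as $z=0$ and $z=1$. We assume that $\varphi$ includes the clause $z\vee\bar z$ for every bit $z$, which does not affect the truth of $\Phi$.

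We first give the idea of the construction. The planning problem has $B$ layers, each holding a copy of the bits. Before a layer can change a bit of round $i$, all layers below it have to display both values of $x_i$, and for each value they have to move $x_{i+1}$ back and forth. During each of these movements, the layer reads the assignment displayed below and checks it against $\varphi$. A plan that follows a winning strategy only multiplies its work by passing it to later rounds, which can happen $m$ times. A plan that avoids a branch of the game is repeatedly sent back to earlier rounds, and then only the number of layers limits the multiplication.

### 4.1 Description of the Problem

For $B\ge1$ we define the problem $P(\Phi,B)$. Layer $b\in\{1,\ldots,B\}$ has a *reader* $r^b_C$ for each clause $C$, and two variables $e^b_{z,a}$ and $f^b_{z,a}$ for each bit $z$ and each $a\in\{0,1\}$. The number of variables is
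$$n=B(|\varphi|+8m)\ge 10mB.$$
Let $[z=c]_b$ be the partial state that assigns
$$e^{b'}_{z,a}=0\ \text{ and }\ f^{b'}_{z,a}=c\qquad\text{for all } b'\le b \text{ and } a\in\{0,1\}.$$
For $b=0$ this partial state is empty. We say that $v$ is *switchable under* a partial state $q$ if there are two operators, one setting $v$ to 1 and one setting it to 0, whose pre-condition on the other variables is $q$. The operators of layer $b$ are as follows.

1. For each literal $z=c$ of a clause $C$, the reader $r^b_C$ is switchable under $[z=c]_{b-1}$.
2. For $z$ in round $i$, the variable $e^b_{z,a}$ is switchable under the condition that $[x_i=a]_{b-1}$ and $[x_{i+1}=0]_{b-1}$ hold and all readers of layer $b$ are 0.
3. For $z$ in round $i$, the variable $f^b_{z,a}$ is switchable under the condition that $[x_i=a]_{b-1}$ and $[x_{i+1}=1]_{b-1}$ hold, all readers of layer $b$ are 1, and $e^b_{z,a}=1$.

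For $i=m$ the conditions on $x_{i+1}$ are omitted. The goal is $[x_1=1]_B$.

Order the variables by layer, and within a layer put the readers first, then the $e$-variables, then the $f$-variables. Each condition involves earlier variables only, and each variable is symmetrically reversible. Hence $P(\Phi,B)$ is in 3S.

The problem is solvable whether or not $\Phi$ is true. Indeed, by induction on $j$, the first $j$ variables can be taken from any values to any others: satisfy a condition of the $j$-th variable, switch it if necessary, and then set the earlier variables.

### 4.2 From Strategies to Plans

**Proposition 4.1.** *If $\Phi$ is true, then $opt(P(\Phi,B))\le(2n)^{m+2}$.*

**Proof.** Fix a winning strategy for the existential player, and let $\mathcal W$ be the set of its $2^m$ outcomes. Every member of $\mathcal W$ satisfies $\varphi$, and its value of $y_i$ is determined by its values of $x_1,\ldots,x_i$. Say that layers $1,\ldots,b$ *hold* an assignment $\gamma$ if their readers are 0 and $[z=\gamma(z)]_b$ is true for all $z$.

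For $1\le i\le m+1$, a *move of rank $i$* is a pair $(\gamma,\gamma')$ of members of $\mathcal W$ that agree on all rounds before $i$. A *move of rank 0* is a pair $(\gamma,\gamma')$ where $\gamma$ is identically 0 and $\gamma'\in\mathcal W$. Let $T(b,i)$ be the number of operators needed to take layers $1,\ldots,b$ from holding $\gamma$ to holding $\gamma'$, maximized over moves of rank $i$. Clearly $T(0,i)=T(b,m+1)=0$. We claim that for $b\ge1$ and $i\le m$,
$$T(b,i)\le 4m(3+2|\varphi|)+T(b-1,i)+12m\,T(b-1,i+1).\tag{1}$$

Let $(\gamma,\gamma')$ have rank $i$. In layer $b$ we must switch $f^b_{z,a}$ for each bit $z$ with $\gamma(z)\neq\gamma'(z)$ and each $a$. This gives at most $4m$ tasks. For a task $(z,a)$ with $z$ in round $j$, choose $\alpha,\beta\in\mathcal W$ with $\alpha(x_j)=\beta(x_j)=a$ and, if $j<m$, with $\alpha(x_{j+1})=0$ and $\beta(x_{j+1})=1$. The lower layers make three stops:

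- at $\alpha$, we set $e^b_{z,a}$ to 1 and then set the readers of layer $b$ to 1;
- at $\beta$, we switch $f^b_{z,a}$ and then reset the readers;
- at $\alpha$ again, we reset $e^b_{z,a}$.

The readers can be switched because $\alpha$ and $\beta$ satisfy $\varphi$. Each task uses $3+2|\varphi|$ operators of layer $b$. The lower layers go from $\gamma$ through all the stops to $\gamma'$ in at most $12m+1$ moves.

If $i=0$, the first of these moves has rank 0 and the others have rank 1. Now let $i\ge1$, so that $j\ge i$ in every task. If $j>i$, or if $j=i$ and $a=\gamma(x_i)$, we choose $\alpha$ and $\beta$ to agree with $\gamma$ on rounds $1,\ldots,i$, and we perform these tasks first. Other tasks exist only if $\gamma$ and $\gamma'$ differ in round $i$. In that case they differ on $x_i$, so the other tasks have $a=\gamma'(x_i)$, and we choose their stops to agree with $\gamma'$ on rounds $1,\ldots,i$. Then all moves of the lower layers have rank $i$, and all but at most one have rank $i+1$. This proves (1).

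Put $T(i)=\max_{b\le B}T(b,i)$. Summing (1) over the layers gives $T(i)\le n^2+12mB\,T(i+1)$. Hence $T(0)\le n^2(1+12mB)^m\le(2n)^{m+2}$. Any move of rank 0 with $\gamma'(x_1)=1$ reaches the goal. ∎

### 4.3 From Plans to Strategies

Fix any valid plan $\Pi$ for $P(\Phi,B)$. For a segment $I$ and a layer $b$, let $\Lambda_b(I)$ be the set of literals $z=c$ such that some state of $I$ satisfies $[z=c]_b$. This set can only grow if we enlarge $I$ or decrease $b$. A bit is *ambiguous* in a set that contains both of its literals.

The *markers* of layer $b$ are the operators that change an $e$-variable or an $f$-variable of that layer. Markers of the first kind require all readers of the layer to be 0, and those of the second kind require them to be 1.

**Definition 4.2.** *For $b\ge2$, a* probe *of layer $b$ is a segment $I=[t,t']$ such that steps $t$ and $t'$ apply markers of layer $b$ of different kinds. The probe is* clean *if no bit is ambiguous in $\Lambda_{b-1}(I)$.*

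Every reader of layer $b$ changes during a probe $I$. Therefore $\Lambda_{b-1}(I)$ contains a literal of every clause, and in particular a literal of every bit. If the probe is clean, $\Lambda_{b-1}(I)$ is an assignment that satisfies $\varphi$. We call it the *reading* of the probe. Let $X(\Pi)$ be the set of readings of all clean probes in all layers.

Consider the game in which the universal and existential players choose $x_1,y_1,\ldots,x_m,y_m$ in turn, and the existential player wins if the outcome is in $X(\Pi)$.

**Proposition 4.3.** *If $\Pi$ has length less than $2^{(B-1)/2}$, the existential player has a winning strategy in this game. Consequently, $\Phi$ is true and $|X(\Pi)|\ge2^m$.*

**Proof.** Suppose not. The game is finite, so the universal player has a winning strategy. Call an assignment to rounds $1,\ldots,d$ *compliant* if its $x$-values follow this strategy. A restriction of a compliant assignment to fewer initial rounds is compliant. No compliant assignment to all $m$ rounds is in $X(\Pi)$.

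For $1\le b\le B$ and $0\le d<m$, say that a segment $I$ has *type* $(b,d)$ if

- the literals of $\Lambda_b(I)$ in rounds $1,\ldots,d$ form a compliant assignment to those rounds, and
- some bit of round $d+1$ is ambiguous in $\Lambda_b(I)$.

We show by induction on $b$ that a segment of type $(b,d)$ has length at least $2^{(b-d-1)/2}$. The whole plan has type $(B,0)$, so this gives a contradiction.

For $b=1$ the bound is at most 1, and a segment with an ambiguous bit has at least one step. Let $b\ge2$, and let $I$ have type $(b,d)$ with compliant assignment $\pi$ and ambiguous bit $z$. There are two cases.

*Case 1: some bit of rounds $1,\ldots,d$ is ambiguous in $\Lambda_{b-1}(I)$.* Let $d'+1\le d$ be the first round with such a bit. On earlier rounds $\Lambda_{b-1}(I)$ coincides with $\pi$, so $I$ has type $(b-1,d')$. By induction, $|I|\ge2^{(b-d'-2)/2}\ge2^{(b-d-1)/2}$.

*Case 2: $\Lambda_{b-1}(I)$ coincides with $\pi$ on rounds $1,\ldots,d$.* Let $a$ be the value that the strategy gives to $x_{d+1}$ after $\pi$. The segment contains a state satisfying $[z=0]_b$ and a state satisfying $[z=1]_b$. Between them, $f^b_{z,a}$ changes at some step $t_2$. This step requires $e^b_{z,a}=1$, whereas $e^b_{z,a}=0$ in both states. Hence $e^b_{z,a}$ changes at steps $t_1<t_2$ and $t_3>t_2$ of $I$.

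Both $[t_1,t_2]$ and $[t_2,t_3]$ are probes. Let $J$ be either one. The set $\Lambda_{b-1}(J)$ contains a literal of every bit and is contained in $\Lambda_{b-1}(I)$, so it coincides with $\pi$ on rounds $1,\ldots,d$. By the pre-conditions of the two markers, it contains $x_{d+1}=a$ and, if $d+1<m$, both literals of $x_{d+2}$.

If a bit of round $d+1$ is ambiguous in $\Lambda_{b-1}(J)$, then $J$ has type $(b-1,d)$. Otherwise $\Lambda_{b-1}(J)$ gives a compliant assignment to rounds $1,\ldots,d+1$. In this event $d+1<m$, since for $d+1=m$ the probe would be clean with a compliant reading. So $J$ has type $(b-1,d+1)$.

In either event, $|J|\ge2^{(b-d-3)/2}$ by induction. Adding the lengths of the two probes gives $|I|\ge2^{(b-d-1)/2}$. ∎

## 5. Lower Bounds for 3S

Proposition 4.3 has two conclusions. The number of readings yields a bound on the size of macro plans, and the truth of $\Phi$ yields a hardness result.

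### 5.1 Macro Size

Suppose that some operators are marked. A *gap* of a plan is the operator sequence from one occurrence of a marked operator to the next such occurrence, inclusive. The following lemma is a variant of the standard bound on the number of substrings generated by a small grammar (Charikar et al., 2005).

**Lemma 5.1.** *The expansion of a macro plan of size $S$ has at most $S$ distinct gaps.*

**Proof.** Given an occurrence of a gap, take the innermost occurrence of a macro that produces all of it. The two ends of the gap come from different entries of this macro. The gap starts at the last marked operator produced by the first of these entries, and it stops at the next marked operator produced by the macro. Thus the macro and the position of that entry determine the gap. ∎

**Theorem 5.2.** *Let $n\le S\le2^{n/60}$. There is a 3S problem with $n$ variables, all symmetrically reversible, and $O(n)$ operators such that*

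1. *some valid plan has length $n^{O(\log S)}$, and*
2. *every macro plan of size at most $S$ has length at least $2^{n/(180\log S)}$.*

**Proof.** Let $m=\lceil2\log S\rceil$ and $B=\lfloor n/(10m)\rfloor$. Since $m\le3\log S\le n/20$, we have $B\ge2$. Let $\varphi$ consist only of the clauses $z\vee\bar z$. Then $P(\Phi,B)$ has $10mB$ variables and at most $24mB$ operators. We add variables without operators until there are $n$. The formula is true, so Proposition 4.1 gives the first statement.

Let $\Pi$ be the expansion of a macro plan of size at most $S$. Fix a layer $b\ge2$ and mark its markers. A clean probe of layer $b$ contains two consecutive markers of different kinds, and these delimit a clean probe with the same reading. For each bit $z$, the corresponding gap includes an operator that changes the reader of $z\vee\bar z$. The pre-condition of this operator identifies the value of $z$ in the reading. Hence the gap determines the reading, and by Lemma 5.1 the layer has at most $S$ readings.

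It follows that $|X(\Pi)|\le BS<S^2\le2^m$. By Proposition 4.3, the length of $\Pi$ is at least $2^{(B-1)/2}$. Finally, $(B-1)/2\ge(B+1)/6\ge n/(60m)\ge n/(180\log S)$. ∎

The choice $S=n^c$ gives the first result of the abstract. If instead $\log S$ is a small constant times $\sqrt{n/\log n}$, the second bound still exceeds the first. So there are 3S problems in which every optimal plan requires macro size $2^{\Omega(\sqrt{n/\log n})}$.

### 5.2 Complexity

Bounded plan existence asks whether $opt(P)\le k$, where $k$ is written in binary.

**Theorem 5.3.** *Fix $0<\varepsilon<1/2$. For solvable 3S problems whose variables are all symmetrically reversible, it is PSPACE-hard to distinguish $opt(P)\le2^{n^\varepsilon}$ from $opt(P)\ge2^{n^{1-\varepsilon}}$. In particular, bounded plan existence for 3S is PSPACE-complete.*

**Proof.** Deciding the truth of $\Phi$ is PSPACE-complete (Stockmeyer & Meyer, 1973). Let $w=|\varphi|+8m$, which we may assume is large by adding unused rounds. Let $B=w^{\lceil2/\varepsilon\rceil}$. The problem $P(\Phi,B)$ can be built in polynomial time. It has $n=wB$ variables, where $w\le n^{\varepsilon/2}$ and $B\ge n^{1-\varepsilon/2}$.

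If $\Phi$ is true, Proposition 4.1 gives $\log opt\le(m+2)\log(2n)\le n^\varepsilon$. If $\Phi$ is false, Proposition 4.3 gives $\log opt\ge(B-1)/2\ge n^{1-\varepsilon}$. Bounded plan existence is in PSPACE for all propositional planning problems (Bylander, 1994). ∎

One might hope to avoid Theorem 5.2 by using a stronger representation. Following Liberatore (2005), say that a circuit *describes* a plan if it outputs the $t$-th operator of the plan on input $t$.

**Theorem 5.4.** *Fix $0<\varepsilon<1$. Suppose that every solvable 3S problem $P$ has a plan of length at most $2^{n^{1-\varepsilon}}opt(P)$ that is described by a circuit of size polynomial in that of $P$. Then $\mathrm{PSPACE}=\Sigma_3^p$.*

**Proof.** Apply the reduction of Theorem 5.3 with $\varepsilon/2$. For large $n$, the formula is true if and only if some polynomial-size circuit describes a valid plan of length $N<2^{n^{1-\varepsilon/2}}$. Guess $N$ and the circuit.

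Regard $init$ as an operator at position 0 that sets every variable, and $goal$ as a pre-condition at position $N+1$. The plan is valid exactly when every output of the circuit is an operator and the following holds. For all positions $t<t'$, if operator $t$ sets a variable to a value that conflicts with the pre-condition at $t'$, then some operator strictly between them sets it to the required value. This is a $\Pi_2^p$ condition, so the truth of $\Phi$ can be decided in $\Sigma_3^p$. ∎

## 6. Short Macro Plans for 3S

We now show that Theorem 5.2 is nearly tight for polynomial size. The idea is to select a few steps of a short plan, which we call *portals*, and to change a variable only in a context where a portal changes it. Shortest routes under this restriction are always succinct. The difficulty is to choose portals that keep them short.

Until Section 6.3, we fix a *walk*: a sequence of at most $L$ applicable operators that change symmetrically reversible variables only. We write $\lambda=\log(2n)$.

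### 6.1 Portals

Let $U\subseteq V$, and let $Y$ be a set of steps that change variables of $U$. We define an undirected graph $G(U,Y)$ on the assignments to $U$. If step $t\in Y$ changes $v$, then every assignment that agrees with $s_t$ on the variables of $U$ earlier than $v$ is joined to the assignment obtained by flipping $v$. Note that the presence of such an edge does not depend on $v$ or on later variables.

For a segment $I$, let $act(U,I)$ be the set of variables of $U$ that change during $I$. Let $K(U,I)$ be the set of assignments to $U$ that agree with the states of $I$ outside $act(U,I)$.

**Definition 6.1.** *The pair $(U,I)$ is $(\sigma,\delta)$-*good* if there is a set $Y$ of at most $\sigma$ steps of $I$ such that any two members of $K(U,I)$ are at distance at most $2^\delta-1$ in $G(U,Y)$.*

Adding or removing variables that do not change during $I$ has no effect on this property.

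**Lemma 6.2.** *Let $I$ be the whole walk. If $(V,I)$ is $(\sigma,\delta)$-good, then a system of macros of size at most $3n(\sigma+2)^2$ leads from the first state of the walk to the last using fewer than $2^\delta$ operators.*

**Proof.** Let $Y$ be the set of portals. Let $H$ consist of the two end states and the states $s_t$ for $t\in Y$. Let $G_i$ be the graph defined by the first $i$ variables $v_1,\ldots,v_i$ and their portals. For $u,u'\in H$ we define a macro $M(i,u,u')$ that follows a shortest path in $G_i$ between the restrictions of $u$ and $u'$. For $i=0$ it is empty.

No edge of $G_i$ depends on $v_i$, so a shortest path flips $v_i$ at most once. If $u(v_i)=u'(v_i)$, let $M(i,u,u')=\langle M(i-1,u,u')\rangle$. Otherwise a shortest path uses one portal $t$ for $v_i$, and we let
$$M(i,u,u')=\langle M(i-1,u,s_t),\ o,\ M(i-1,s_t,u')\rangle,$$
where $o$ is the operator of step $t$ or its reverse, as appropriate. The operator is applicable because the earlier variables agree with $s_t$. There are at most $n|H|^2$ non-empty macros, each with at most three entries. ∎

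### 6.2 Combining Portals

**Lemma 6.3.** *Suppose that all variables of $U_1$ are earlier than all variables of $U_2$, and that $(U_k,I)$ is $(\sigma_k,\delta_k)$-good for $k=1,2$. Then $(U_1\cup U_2,I)$ is $(\sigma_1+\sigma_2,\delta_1+\delta_2)$-good.*

**Proof.** Use both sets of portals and follow a shortest path for $U_2$. Before each of its edges, move $U_1$ to its values at the corresponding portal. At the end, move $U_1$ to its target. The number of edges is at most $(2^{\delta_2}-1)+2^{\delta_2}(2^{\delta_1}-1)=2^{\delta_1+\delta_2}-1$. ∎

The next lemma uses the macro construction of Giménez and Jonsson (2008), based at a state of our choice instead of the initial state. A *prefix* of $U$ consists of its first few variables.

**Lemma 6.4.** *Let $U_1,U_2$ be prefixes of $U$, and let $I_1,I_2$ be subsegments of $I$ with a common state. Suppose that $(U_k,I_k)$ is $(\sigma_k,\delta)$-good for $k=1,2$. If $h$ variables of $act(U,I)$ lie outside $act(U_1,I_1)\cup act(U_2,I_2)$, then $(U,I)$ is $(\sigma_1+\sigma_2+h,\ \delta+2h+\lambda)$-good.*

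**Proof.** Let $s$ be the common state, restricted to $U$. A *toggle* for $v$ is a path from $s$ to $s$ with $v$ flipped that touches no variable later than $v$. It can be followed from any assignment that agrees with $s$ up to $v$. Hence, starting from $s$, we can flip any set of variables that have toggles, by applying the toggles from the latest variable to the earliest.

Start with both sets of portals. Each $v\in act(U_k,I_k)$ has a toggle of length at most $2^\delta-1$: take a shortest path for $U_k$ and delete its flips of variables later than $v$. If $N$ is the total length of the toggles so far, one per variable, then $2N+1\le2n\cdot2^\delta$.

Treat the other $h$ variables from earliest to latest. For such a variable $v$, add as a portal one step $t$ of $I$ that changes it. The earlier variables on which $s$ and $s_t$ differ already have toggles. Flip those variables, flip $v$, and then retrace the first part backwards. This is a toggle for $v$ of length at most $2N+1$, so $2N+1$ at most triples.

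In the end, any two members of $K(U,I)$ are joined through $s$ by at most $2N$ edges, and $2N+1\le3^h\cdot2n\cdot2^\delta\le2^{\delta+2h+\lambda}$. ∎

Say that the walk has *profile* $(\sigma,\rho,E)$ if every pair $(U,I)$ is $(\sigma,\ \rho\,|act(U,I)|+E)$-good. A pair with a single variable is $(1,1)$-good, so by Lemma 6.3 every walk has profile $(n,1,0)$. The following lemma lowers the rate $\rho$ in exchange for more portals.

**Lemma 6.5.** *Let $R=2^\tau\ge\log L$ for an integer $\tau\ge1$. Suppose that the walk has profile $(\sigma,\rho,E)$, where $\sigma\ge n$, $0<\rho\le1$ and $E\ge\lambda+2$. Then for every integer $Q\ge8R/\rho$ it also has profile*
$$\big(2(3Q)^\tau\sigma,\ \ \rho-\rho^2/8,\ \ 3QE\big).$$

The proof is given in Appendix A.

### 6.3 Plan Length

**Theorem 6.6.** *Let $P$ be a 3S problem with $n\ge4$ variables and $opt(P)\le L$, where $L\ge n$. Then $P$ has a macro plan of size $O(n^5)$ and length*
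$$2^{O(n(\log\log L)^2/\log n)}.$$

**Proof.** By Lemma 3.2, a shortest plan consists of at most $2n+1$ walks separated by single operators. It suffices to replace each walk by macros of size $O(n^4)$ that have the same end states and obey the length bound.

Let $\tau=\lceil\log\log L\rceil$, $R=2^\tau$, $Q=R(R+8)$ and $\Gamma=2(3Q)^\tau$. Then $\log\Gamma=O(\tau^2)$. Let $k^*=\lfloor\log n/(2\log\Gamma)\rfloor$, so that $k^*\le R$ and $\Gamma^{k^*}\le\sqrt n$. We claim that for $0\le k\le k^*$ the walk has profile
$$\Big(n\Gamma^k,\ \ \frac8{k+8},\ \ (\lambda+2)\Gamma^k\Big).$$
We have seen this for $k=0$. Lemma 6.5 takes us from $k$ to $k+1$, because $Q\ge R(k+8)$, $3Q\le\Gamma$, and
$$\frac8{k+8}-\frac8{(k+8)^2}\le\frac8{k+9}.$$

Taking $k=k^*$, the pair formed by $V$ and the whole walk is $(n^{3/2},\delta)$-good with
$$\delta\le\frac{16\,n\log\Gamma}{\log n}+(\lambda+2)\sqrt n=O\!\left(\frac{n\tau^2}{\log n}\right).$$
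Lemma 6.2 now provides the macros. ∎

### 6.4 Discussion

To compare the two bounds, fix $c\ge6$ and consider the 3S problems on $n$ variables with $opt(P)\le2^{\log^3n}$. For each of them take a shortest macro plan of size at most $n^c$, and let $F(n)$ be the largest of the resulting lengths. Theorems 5.2 and 6.6 give
$$\Omega\!\left(\frac n{\log n}\right)\ \le\ \log F(n)\ \le\ O\!\left(\frac{n(\log\log n)^2}{\log n}\right).$$

Theorem 6.6 has two limitations. Its proof starts from a short plan, so it does not give a polynomial-time planner. Also, it yields length $2^{o(n)}$ only when $\log\log L=o(\sqrt{\log n})$.

## 7. Conclusion

A solvable 3S problem always has a succinct macro plan, but a short plan and a succinct plan may have to be very different plans. When the optimal length is quasi-polynomial, we have determined the worst-case length of a polynomial-size macro plan up to a factor $O((\log\log n)^2)$ in the exponent. Much of the worst-case suboptimality of macro planning in 3S is therefore due to the representation, and no better algorithm can remove it. We have also shown that optimal planning in 3S is as hard as propositional planning in general, even when a very large error is allowed.

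Three questions remain open. The first is whether the factor $(\log\log n)^2$ can be removed. The second is whether problems with longer optimal plans can force a ratio of $2^{\Omega(n)}$ between succinct and optimal plans. The third concerns the operators of our construction, which inspect every lower layer. We do not know the price of macros when each operator has a bounded number of pre-conditions.

## Appendix A. Proof of Lemma 6.5

Fix a pair $(U,I)$. We may assume that $U=act(U,I)$. Put
$$p=\rho/4,\qquad \ell=\lfloor|U|/Q\rfloor+2,\qquad \kappa=\rho(1-p)\ell+\lambda.$$
Since $p\le1/4$, we have $2p\ell+\lambda\le\kappa$.

Divide $U$, in order, into $Q$ *windows* of at most $\ell$ variables each. Windows may be empty. A *run* is a sequence $W_1,\ldots,W_q$ of consecutive windows, listed from earliest to latest. For a given run we write $U_j=W_1\cup\cdots\cup W_j$.

**Definition A.1.** *Let $d\ge0$ and $g\ge1$ be integers. A run is $(d,g)$-*sparse* on a segment $J$ if $|J|\le2^{d+g}$ and*
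$$|act(U_j,J')|\le(1-p)\ell j$$
*for every $j\le q$ and every subsegment $J'$ of $J$ with $|J'|\le2^d$.*

Thus shrinking the segment to length $2^d$ always leaves at most a fraction $1-p$ of each prefix active, counting every window as $\ell$ variables. If $g=1$, we benefit from this by cutting the segment in two. The next lemma reduces the general case to that one by repeatedly halving $g$.

**Lemma A.2.** *Let $\sigma_i=2(3Q)^i\sigma$ and $E_i=2^i(E+\kappa)-\kappa$. If a run of $q$ windows is $(d,2^i)$-sparse on $J$, then $(U_q,J)$ is $(\sigma_i,\ \kappa q+E_i)$-good.*

**Proof.** The statement is trivial for $q=0$. For $q\ge1$ we use induction on $i$.

For $i=0$, cut $J$ into two segments of length at most $2^d$ with a common state. By sparseness and the assumed profile, $U_q$ forms a $(\sigma,\ \rho(1-p)\ell q+E)$-good pair with each of them. Lemma 6.4 with $h=0$ shows that $(U_q,J)$ is $(2\sigma,\ \kappa q+E)$-good.

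Now assume the statement for $i$. Let $g=2^i$, and let the run be $(d,2g)$-sparse on $J$. For each $j$, choose a subsegment $J_j$ of $J$ of length at most $2^{d+g}$ that maximizes $|act(W_j,J_j)|$, and put
$$h_j=\ell-|act(W_j,J_j)|.$$
Choose $k\in\{0,\ldots,q\}$ to minimize $\sum_{u=1}^k(h_u-p\ell)$. Then
$$\sum_{u=k+1}^{j}h_u\ge p\ell(j-k)\qquad\text{for } k<j\le q,\tag{2}$$
$$\sum_{u=j}^{k}h_u\le p\ell(k-j+1)\qquad\text{for } 1\le j\le k.\tag{3}$$
We treat the windows after $k$ and the windows up to $k$ separately.

By (2) and the choice of the segments $J_u$, any subsegment of $J$ of length at most $2^{d+g}$ changes at most $(1-p)\ell(j-k)$ variables of $W_{k+1}\cup\cdots\cup W_j$. So the run $W_{k+1},\ldots,W_q$ is $(d+g,g)$-sparse on $J$. By induction,
$$(U_q-U_k,\ J)\ \text{ is }\ (\sigma_i,\ \kappa(q-k)+E_i)\text{-good}.\tag{4}$$

For $j\le k$, the run $W_1,\ldots,W_j$ is $(d,g)$-sparse on $J_j$. By induction, $(U_j,J_j)$ is $(\sigma_i,\ \kappa j+E_i)$-good. For $j=1,\ldots,k$ in turn, apply Lemma 6.4 to $(U_j,J)$, using the pairs $(U_{j-1},J)$ and $(U_j,J_j)$. The variables not covered by these pairs lie in $W_j-act(W_j,J_j)$, so there are at most $\min(h_j,n)$ of them. Since $n\le\sigma_i$, we find that $(U_j,J)$ is $(2j\sigma_i,\ \delta_j)$-good, where
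$$\delta_0=0,\qquad\delta_j=\max\{\delta_{j-1},\ \kappa j+E_i\}+2h_j+\lambda.$$
If $k\ge1$, we unfold the recurrence and use (3) together with $2p\ell+\lambda\le\kappa$:
$$\delta_k=\max_{1\le j\le k}\Big\{\kappa j+E_i+\sum_{u=j}^k(2h_u+\lambda)\Big\}\le\kappa(k+1)+E_i.$$
The final bound also holds for $k=0$.

Lemma 6.3 combines this with (4). The number of portals is at most $(2k+1)\sigma_i\le3Q\sigma_i=\sigma_{i+1}$. The exponent is at most $\kappa(q+1)+2E_i=\kappa q+E_{i+1}$. ∎

It remains to apply the lemma to the run of all $Q$ windows. We have $|I|\le L\le2^R$, and a segment of length at most 1 changes at most $1\le(1-p)\ell$ variables. Hence this run is $(0,R)$-sparse on $I$. By Lemma A.2 with $i=\tau$, the pair $(U,I)$ is $(2(3Q)^\tau\sigma,\ \delta)$-good with $\delta\le(Q+R)\kappa+RE$.

Since $E\ge\lambda+2$, we have $\kappa\le\rho(1-p)|U|/Q+E$. Since $R/Q\le\rho/8=p/2$, it follows that
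$$\delta\le\rho(1-p)(1+p/2)|U|+(Q+2R)E\le(\rho-\rho^2/8)|U|+3QE.$$
This proves Lemma 6.5. ∎
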